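# Minimax Regret of Pair Matching in General and Homophilous Latent Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pair matching, an algorithm queries $T$ distinct pairs of nodes in a hidden graph and tries to find as many edges as possible. Giraud, Issartel, Lehéricy and Lerasle determined the optimal regret for a block model with two communities and left other graph models open. We determine it, up to logarithmic factors, for latent space models in which neither the node positions nor the connection function are known. For an arbitrary connection function, the minimax regret against the best block with sides of mass $\rho$ is $\min\{T,T^{3/4}\rho^{-1/2}\}$. This gives the rate $\min\{T,K^{1/2}T^{3/4}\}$ for general block models with $K$ types, and $T^{1-\alpha/(4\alpha+2d)}$ for $\alpha$-Hölder models in dimension $d$ with $\alpha\le2$. When the connection probability falls off as the $\beta$-th power of distance, with $\beta\le 2$, the rate is $T^{3/4}$ for $d\le\beta$ and $T^{1-\beta/(3\beta+d)}$ for $d\ge\beta$. All the lower bounds hold even if the connection function is known.

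## 1 Introduction

Two people can be introduced only once. A matchmaking service that finds a compatible pair cannot collect the same reward again, and neither can a laboratory that finds two interacting proteins. Past outcomes are useful only for what they say about pairs not yet tried.

Giraud, Issartel, Lehéricy and Lerasle [7] formalized this as the *pair-matching* problem. At each time-step the algorithm chooses a new pair of nodes and learns whether they are linked. Its regret is the shortfall in the expected number of links found. They solved the problem for a stochastic block model with two communities, and proposed the study of other graph structures.

We consider *latent space models*. Each node has a hidden position, and two nodes are linked with a probability given by an unknown function $W$ of their positions. Block models, smooth graphons and latent distance models [11] all have this form. The algorithm must discover where $W$ is large without ever seeing a position. It must also keep recruiting nodes from that region, since it uses up pairs as it goes.

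We give two algorithms. The first makes no assumption on $W$. It searches a small sample for a dense rectangle, in such a way that the search itself has small regret, and then enlarges the rectangle one side at a time. The second is for *homophilous* models, in which nearby nodes are the most likely to be linked. It builds a hierarchy of reference sets that serve to measure distances. In high dimension it resolves only part of the latent space, of a size that depends on the horizon.

Both algorithms are optimal up to logarithmic factors. The lower bounds compare the cost of locating a node with the number of useful pairs that the node can then supply.

The closest earlier work is [7]. For two communities with link probabilities $p>q$, the optimal regret found there is of order $(p-q)\min\{T,\sqrt T/s\}$, where $s=(p-q)^2/(p+q)$. Its worst case is $T^{3/4}$. We borrow from that work the sequential screening of nodes against a reference set, and the observation that few pairs join two heavily sampled nodes. To our knowledge, no optimal rates were known for an arbitrary connection matrix or for a continuous latent space. Vitale et al. [18] study reciprocal recommendation under a clustering assumption. The matching problems in [5, 17] allow repeated pairs.

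Repetition is also excluded in some models of online recommendation. Bresler, Shah and Voloch [4] treat item spaces of bounded doubling dimension. Bresler and Karzand [3] show that it pays to learn only a horizon-dependent subset of the item types. Their lower bound controls the size of the fullest type by the number of items ever used. We use versions of these two techniques in Sections 6 and 7.

Latent space models have mostly been studied with the whole graph observed [6, 8]. The papers [12, 16] count the queries needed to detect a planted subgraph, without regard to reward. With observed positions our problem would be a continuum-armed bandit in dimension $2d$, whose regret exponent for $\alpha\le1$ is $1-\alpha/(2\alpha+2d)$ [13]. Hiding the positions replaces $2\alpha$ by $4\alpha$.

### 1.1 Outline

Section 2 defines the model and Section 3 summarizes the results. Sections 4 and 5 prove the upper and lower bounds for general models. Sections 6 and 7 do so for homophilous models. Appendix A collects standard inequalities.

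### 1.2 Notation

Logarithms are natural, and $L=\log T$. We write $(a)_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. Constants $c,C>0$ may change from line to line. They are absolute, except that on the torus they may depend on the parameters $d,\alpha,\beta,\kappa$ defined below. In proofs we assume that $T$ exceeds a large constant, since smaller horizons are covered by adjusting $c$ and $C$.

## 2 Model

### 2.1 Problem setup

Let $(\mathcal X,\nu)$ be a probability space and let $W:\mathcal X^2\to[0,1]$ be symmetric and measurable. The nodes $1,2,\dots$ have hidden i.i.d. positions $x_i\sim\nu$. Given the positions, the variables $X_{ij}=X_{ji}\sim\mathrm{Bern}(W(x_i,x_j))$ are independent. For disjoint sets of nodes $A,B$, let $X(A,B)$ be the average of $X_{ij}$ over $A\times B$. We write $X(A,y)$ when $B=\{y\}$.

At time $t=1,\dots,T$ the algorithm chooses a pair $e_t$ that it has not chosen before, and observes $X_{e_t}$. It may randomize, and it knows $T$. It touches at most $2T$ nodes, so a population of that size suffices. With $W^*=\sup W$, define

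$$\mathrm{regret}_\tau(T)=\tau T-\mathbb E\sum_{t=1}^T X_{e_t},\qquad \mathrm{regret}(T)=\mathrm{regret}_{W^*}(T).$$

The *gap* of a pair is $g(x,y)=W^*-W(x,y)$. Since no pair is repeated, $\mathrm{regret}(T)$ is the expected sum of the gaps of the queried pairs.

### 2.2 Two regimes of interest

For arbitrary $W$, the supremum may be approached only on sets too small to find. We therefore compare with blocks of a given size.

**Definition 2.1 (General model).** The function $W$ is arbitrary. For $\rho\in(0,1]$ the benchmark is

$$\tau_\rho=\sup\{\tau:\ W\ge\tau\text{ on some }S\times S'\text{ with }\nu(S),\nu(S')\ge\rho\}.$$

Two special cases allow comparison with $W^*$ itself.

- In a *$K$-type block model*, $\nu$ is uniform on $K$ points and $W$ is any symmetric matrix. Then $\tau_{1/K}=W^*$.
- In an *$\alpha$-Hölder model*, $\nu$ is uniform on the torus $[0,1)^d$, with sup-distance $|\cdot|$. For $\alpha\le1$ we require $|W(z)-W(z')|\le|z-z'|^\alpha$. For $1<\alpha\le2$ we require this of each partial derivative, with exponent $\alpha-1$.

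**Definition 2.2 (Homophilous model).** The measure $\nu$ is uniform on the torus $[0,1)^d$, and

$$\kappa^{-1}|x-y|^\beta\le g(x,y)\le\kappa|x-y|^\beta .$$

The algorithm knows $d,\beta,\kappa$, but not $W$ or $W^*$. We put $D=\max\{1,d/\beta\}$.

## 3 Main results

### 3.1 General models

**Theorems 4.1 and 5.1 (simplified).** *For $\rho\le1/2$, the minimax value of $\mathrm{regret}_{\tau_\rho}(T)$ over all $W$ is $\min\{T,T^{3/4}\rho^{-1/2}\}$, up to a factor $O(L^{5/4})$.*

Thus the exponent $3/4$ of the two-community model persists with no assumption on $W$.

**Corollary 3.1.** *Up to a factor $O(L^{5/4})$, the minimax value of $\mathrm{regret}(T)$ is*

1. *$\min\{T,K^{1/2}T^{3/4}\}$ over $K$-type block models, for $K\ge2$;*
2. *$T^{1-\alpha/(4\alpha+2d)}$ over $\alpha$-Hölder models, for $0<\alpha\le2$.*

### 3.2 Homophilous models

**Theorems 6.1 and 7.1 (simplified).** *For $0<\beta\le2$ and $\kappa\ge4$, the minimax value of $\mathrm{regret}(T)$ over homophilous models is, up to a factor $O(L^3)$,*

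$$\begin{cases}T^{3/4},& d\le\beta,\\ T^{1-\beta/(3\beta+d)},& d\ge\beta.\end{cases}$$

An informal calculation explains the change at $d=\beta$. Suppose that we want pairs of gap $\varepsilon$. We draw $n$ nodes and locate accurately only those in a region of volume $\phi$. Each node costs constant regret when first tried, and each located node costs about $1/\varepsilon$. The total cost $n+n\phi/\varepsilon$ buys about $n^2\phi\,\varepsilon^{d/\beta}$ useful pairs.

The best choice is $\phi\approx\varepsilon$. However, $\phi$ cannot usefully be smaller than $\varepsilon^{d/\beta}$, the volume of one cell of gap $\varepsilon$. So for $d\le\beta$ the algorithm should use a single cell. For $d>\beta$ it should use a growing number of cells that fill a vanishing fraction of the space.

## 4 Block-search algorithm and analysis

### 4.1 Algorithm

The *balance at level $\lambda$* of a sequence of queries is $\sum(X_e-\lambda)$. The algorithm has two layers. The inner procedure, Grow, receives a target $\tau$ and an accuracy $\varepsilon$. It tries to build a large positive balance at the level

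$$\sigma=\tau-211\varepsilon$$

without ever going far below zero. The outer procedure, Bisect, searches for the best target.

To *screen* a node $y$ against a set $A$, query $y$ with the members of $A$ in uniformly random order. Stop early if the balance of these queries at level $\sigma$ falls below $-L/\varepsilon$.

**Algorithm 1: Grow$(\tau,\varepsilon)$.** Set

$$m=\lceil700L^2/\varepsilon^2\rceil,\qquad n=\lceil2m/\rho\rceil,\qquad k=\lceil510n/m\rceil .$$

Take disjoint sets of unused nodes $U,V$ of size $n$ and $U',V'$ of size $kn$. A *rectangle* is a set $A\times B\subseteq U\times V$ with $|A|=|B|=m$. Its *density* is $X(A,B)$. Every rectangle starts with weight 1.

1. *Search.* For $s=1,\dots,n^2$, draw a rectangle $R_s$ with probability proportional to its weight, and then a uniform pair $f_s\in R_s$. Let $\mu_s$ be the law of $f_s$ given the earlier steps, and put
$$a_s=\frac{\varepsilon}{\varepsilon+n^2\mu_s(f_s)} .$$
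If $f_s$ has been queried before, do nothing. Otherwise:
   - query it, and multiply the weight of every rectangle containing it by $\exp(a_s(X_{f_s}-\tau))$;
   - give weight zero to every rectangle whose queried pairs have balance below $-\varepsilon m^2$ at level $\tau$, and quit if all weights vanish.
2. *Select.* Draw $\lceil5/\varepsilon\rceil$ independent uniform indices $s$. Estimate the density of each chosen $R_s$ from $\lceil L/\varepsilon^2\rceil$ independent uniform entries, looking up those already known. Let $A\times B$ have the highest estimate.
3. *Enlarge one side.* Screen every node of $V'$ against $A$. Let $B'$ consist of the nodes $y$ that were not stopped early and have $X(A,y)\ge\tau-208\varepsilon$.
4. *Enlarge the other side.* Screen every node of $U'$ against $B'$.

The *budget* of Grow is $\Gamma=\Gamma(\varepsilon)=203\varepsilon n^2$. It satisfies $1\le\Gamma\le M\varepsilon^{-3}$ with $M=CL^4/\rho^2$. Step 1 is a variant of exponential weights [1] with implicit exploration [14].

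A *trial* with parameters $(\tau,\varepsilon)$ runs Grow and monitors the total balance at level $\sigma-\varepsilon$. It stops with *success* as soon as this balance reaches $9\Gamma$. Otherwise it stops with *failure* when the balance falls below $-\Gamma$, when $\lceil10\Gamma/\varepsilon\rceil$ queries have been made, or when Grow ends. Different trials use different nodes.

**Algorithm 2: Bisect.** Set $\varepsilon_0=(ML/T)^{1/4}$, $\mathrm{lo}=0$ and $\mathrm{hi}=1$. Halt whenever $T$ queries have been made.

1. While $\mathrm{hi}-\mathrm{lo}>848\varepsilon_0$, set $\varepsilon=(\mathrm{hi}-\mathrm{lo})/848$ and $\tau=(\mathrm{lo}+\mathrm{hi})/2$, and run $\lceil16L\rceil$ trials.
   - If at least half succeed, store $(\tau,\varepsilon)$ and set $\mathrm{lo}=\tau-212\varepsilon$.
   - Otherwise set $\mathrm{hi}=\tau$.
2. Repeat trials with the last stored parameters. If none were stored, query arbitrary new pairs.

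**Theorem 4.1.** *For every $W$, every $\rho\in(0,1]$ and every $T\ge2$, Bisect satisfies*

$$\mathrm{regret}_{\tau_\rho}(T)\le C\,T^{3/4}\rho^{-1/2}L^{5/4}.$$

### 4.2 Proof of Theorem 4.1

Say that the inner procedure *reaches* $\tau^*$ if the following holds whenever $\varepsilon_0\le\varepsilon\le1/848$ and $424\varepsilon\le\tau<\tau^*$. With probability at least $3/4$, its balance at level $\sigma$ never falls below $-\Gamma$, and is at least $9\Gamma$ at the end.

The theorem follows from the next two statements.

**Lemma 4.2.** *If the inner procedure reaches $\tau^*\in[0,1]$ and $1\le\Gamma(\varepsilon)\le M\varepsilon^{-3}$, then $\mathrm{regret}_{\tau^*}(T)\le C(ML)^{1/4}T^{3/4}$.*

*Proof.* After $t$ queries, the monitored balance exceeds the balance at level $\sigma$ by $\varepsilon t$. Hence a trial with $\tau<\tau^*$ succeeds with probability at least $3/4$.

Each pass through the loop multiplies $\mathrm{hi}-\mathrm{lo}$ by $3/4$ or $1/2$, so there are $O(L)$ passes. By Hoeffding's inequality, outside an event of probability $O(L/T^2)$, two things hold:

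- $\mathrm{hi}\ge\tau^*$ at all times;
- all stored parameters give success probability at least $1/4$.

The exceptional event contributes $O(1)$ to the regret.

Consider a trial in the loop. Its monitored level is $\mathrm{hi}-636\varepsilon$, and its balance is always at least $-\Gamma-1$. Therefore the sum of $\tau^*-X_e$ over its queries is at most

$$636\varepsilon\lceil10\Gamma/\varepsilon\rceil+\Gamma+1\le C\Gamma .$$

This also holds if the horizon interrupts the trial. The values of $\varepsilon$ decrease geometrically and exceed $\varepsilon_0$. So the loop contributes at most $CLM\varepsilon_0^{-3}=C\varepsilon_0T$.

After the loop, $\tau^*-\mathrm{lo}\le848\varepsilon_0$. If nothing was stored, then $\mathrm{lo}=0$ and we are done. Otherwise the remaining trials are i.i.d., and each has expected balance at least $9\Gamma/4-(\Gamma+1)\ge0$ at level $\mathrm{lo}$.

Let the trial that contains time $T$ run to completion. By Wald's identity, the total balance of these trials has nonnegative expectation. The queries after time $T$ account for at most $10\Gamma+2$ of it. This phase therefore contributes at most $848\varepsilon_0T+10\Gamma+2\le C\varepsilon_0T$. ∎

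**Proposition 4.3.** *Grow reaches $\tau_\rho$.*

*Proof.* Since $\varepsilon_0\le\varepsilon\le1$, we have $\rho\ge T^{-1/2}$ and $\varepsilon\ge T^{-1/4}$. Hence $(k+1)n\le T^3$. We use three lemmas from Section 4.3. With probability at least $0.9$, all of the following hold.

- Step 1 keeps its balance at least $-201\varepsilon n^2$, and Step 2 returns a rectangle with $X(A,B)\ge\tau-206\varepsilon$ (Lemma 4.4).
- Inequality (2) of Lemma 4.5 holds for the triples $(U,V,V')$ and $(V',U,U')$.
- No node is stopped early if its average against the screening set is at least $\sigma+\varepsilon$ (Lemma 4.6).

*Losses.* Step 2 makes at most $12L/\varepsilon^3\le\varepsilon n^2$ queries. The balance of one screening is always at least $-2L/\varepsilon$, so the $2kn$ screenings lose at most

$$\frac{4knL}{\varepsilon}\le\frac{2044\,n^2L}{m\varepsilon}\le\varepsilon n^2 .$$

The total balance at level $\sigma$ therefore never falls below $-\Gamma$.

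*Gains.* Let $\theta=\tau-208\varepsilon$. The nodes of $B$ alone give $\sum_{y\in V}(X(A,y)-\theta-\varepsilon)_+\ge\varepsilon m$. Every $y\in V'$ with $X(A,y)\ge\theta$ belongs to $B'$. So (2) gives

$$|B'|\,\big(X(A,B')-\theta\big)=\sum_{y\in V'}(X(A,y)-\theta)_+\ge\frac{k\varepsilon m}{16}.\tag{1}$$

Now let $\theta'=\theta-2\varepsilon=\sigma+\varepsilon$. The nodes of $A$ alone give

$$\sum_{y\in U}(X(B',y)-\theta'-\varepsilon)_+\ge m\big(X(A,B')-\theta+\varepsilon\big).$$

Apply (2) to the set $B'$, multiply by $|B'|$ and use (1):

$$\sum_{y\in U'}|B'|\,(X(B',y)-\theta')_+\ge\frac{km}{8}\cdot\frac{k\varepsilon m}{16}\ge2030\,\varepsilon n^2=10\Gamma .$$

Each node with a positive term is queried against all of $B'$, and adds at least that term to the balance. The final balance is therefore at least $9\Gamma$. ∎

### 4.3 Lemmas used in the proof

**Lemma 4.4 (Search).** *Let $424\varepsilon\le\tau<\tau_\rho$. With probability at least $0.93$, the balance of Step 1 at level $\tau$ never falls below $-201\varepsilon n^2$, and Step 2 returns a rectangle of density at least $\tau-206\varepsilon$.*

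*Proof.* Choose $S,S'$ of mass at least $\rho$ with $W\ge\tau$ on $S\times S'$. With probability at least $0.99$, the set $U$ has $m$ nodes in $S$ and $V$ has $m$ nodes in $S'$. Condition on the positions, and let $R^*$ be a rectangle formed by such nodes. Put $Y_s=X_{f_s}-\tau$ if $f_s$ is new, and $Y_s=0$ otherwise.

*The rectangle $R^*$ keeps its weight.* Consider the running sums of $Y_s$ and of $a_sY_s$ over the steps with $f_s\in R^*$. Both are submartingales. At most $m^2$ pairs of $R^*$ are ever queried, so their martingale parts have variance at most $m^2/4$. By Kolmogorov's maximal inequality, both sums stay above $-5m$ with probability at least $0.98$. Since $5m\le\varepsilon m^2$, the weight of $R^*$ then stays above $e^{-5m}$.

*The balance.* Let $Z_s$ be the total weight before step $s$. Then $\log Z_1\le2m\log(en/m)\le2mL$. The rectangles containing $f_s$ carry a fraction $p_s=m^2\mu_s(f_s)$ of the weight. The definition of $a_s$ gives

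$$p_sa_s=\frac{\varepsilon m^2}{n^2}(1-a_s).$$

Setting weights to zero can only decrease the total. Using $e^z\le1+z+z^2$ for $|z|\le1$,

$$\log\frac{Z_{s+1}}{Z_s}\le p_s(a_sY_s+a_s^2)\le\frac{\varepsilon m^2}{n^2}(Y_s+2a_s).$$

The conditional mean of $a_s$ is $\sum_f\varepsilon\mu_s(f)/(\varepsilon+n^2\mu_s(f))\le\varepsilon$. By Markov's inequality, $\sum_sa_s\le100\varepsilon n^2$ with probability at least $0.99$. Summing the last display, we obtain for every $t\le n^2$

$$\sum_{s\le t}Y_s\ge-\frac{n^2(5m+2mL)}{\varepsilon m^2}-200\varepsilon n^2\ge-201\varepsilon n^2 .$$

*The density.* Let $u_s$ be $m^{-2}$ times the sum of $X_f-\tau$ over the pairs $f\in R_s$ not queried before step $s$. Given the whole matrix $X$, the earlier steps and $R_s$, the mean of $Y_s$ is $u_s$. Chebyshev's inequality shows that, with probability at least $0.99$,

$$\Big|\sum_s(Y_s-u_s)\Big|\le10n\le\varepsilon n^2 .$$

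Since $R_s$ has positive weight, its density is at least $\tau+u_s-\varepsilon$. The average density of $R_1,\dots,R_{n^2}$ is thus at least $\tau-203\varepsilon$. Densities are at most 1, so at least an $\varepsilon$ fraction of these rectangles have density at least $\tau-204\varepsilon$.

Step 2 draws one of them with probability at least $1-e^{-5}>0.99$. By Hoeffding's inequality, all its estimates are accurate to within $\varepsilon$ with probability at least $0.99$. ∎

The next lemma transfers a property of a small sample to a large one, simultaneously for all sets $A$. Following Goldreich, Goldwasser and Ron [9], we represent $A$ by a few of its members. We ask only for constant-factor accuracy in counts, which is what keeps $m$ independent of $\rho$.

**Lemma 4.5 (Transfer).** *Let $(P,Q,Q')$ be fixed disjoint sets of nodes with $|P|\le T^3$, $|Q|=n$ and $|Q'|=kn$, where $(k+1)n\le T^3$. With probability at least $0.99$, every nonempty $A\subseteq P$ and every $\theta\in[0,1]$ satisfy*

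$$\sum_{y\in Q'}(X(A,y)-\theta)_+\ \ge\ \frac k8\Big[\sum_{y\in Q}(X(A,y)-\theta-\varepsilon)_+-\frac{\varepsilon m}{2}\Big].\tag{2}$$

*Proof.* The columns $(X_{iy})_{i\in P}$, for $y\in Q\cup Q'$, are exchangeable. We may therefore fix the collection of columns and regard $Q$ as a uniform subset of size $n$.

A *threshold set of order $j$* is a set $F=\{y\in Q\cup Q':X(A',y)\ge h\}$, where $A'$ is a multiset of $j$ nodes of $P$ and $h$ is real. There are at most $|P|^j(j+2)\le T^{4j}$ such sets. By Lemma A.1, each of them satisfies

$$|F\cap Q|\le\frac{2|F|}{k+1}+5jL$$

except with probability $T^{-5j}$. This holds for all threshold sets of all orders except with probability $\sum_{j\ge1}T^{-j}\le0.01$. Since $k\ge3$, it implies

$$|F\cap Q|\le\frac4k|F\cap Q'|+10jL .$$

Fix $A$, $\theta$ and $\Delta\in[\varepsilon,1]$, and let $j=\lceil32L/\Delta^2\rceil$. Draw $j$ independent uniform members of $A$. By Hoeffding's inequality and a union bound, some outcome $A'$ has $|X(A',y)-X(A,y)|\le\Delta/4$ for all $y\in Q\cup Q'$. Using the threshold $h=\theta+3\Delta/4$ gives

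$$\#\{y\in Q:X(A,y)\ge\theta+\Delta\}\le\frac4k\,\#\{y\in Q':X(A,y)\ge\theta+\Delta/2\}+\frac{330L^2}{\Delta^2}.$$

Integrate over $\Delta\in[\varepsilon,1]$ and use $330L^2/\varepsilon\le\varepsilon m/2$. ∎

**Lemma 4.6 (Screening).** *Suppose that a list of at most $T^3$ bits, with average at least $\sigma+\varepsilon$, is read in uniformly random order. The probability that its running balance at level $\sigma$ ever falls below $-L/\varepsilon$ is at most $T^{-5}$.*

*Proof.* After $j$ bits, Hoeffding's inequality bounds the probability by $\exp(-2(L/\varepsilon+j\varepsilon)^2/j)\le T^{-8}$. Sum over $j$. ∎

### 4.4 Competing with average density

Let $\bar\tau_\rho\ge\tau_\rho$ be the supremum of the *average* of $W$ over blocks whose sides have mass at least $\rho$. The exponent $3/4$ holds for this stronger benchmark too, with a worse dependence on $\rho$.

**Theorem 4.7.** *There is an algorithm with $\mathrm{regret}_{\bar\tau_\rho}(T)\le CT^{3/4}\rho^{-1}L^{3/4}$ for every $W$.*

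*Proof.* We use the following guarantee for the algorithm Exp4.P [2]. Consider $N$ rounds with two actions, rewards in $[0,1]$, and $E$ experts, one of which plays uniformly. If $\log(E/\delta)\le2N$, then with probability at least $1-\delta$ the algorithm trails the best expert by at most $6\sqrt{2N\log(E/\delta)}$.

We replace Grow by another inner procedure. Let $m=\lceil2601L/(\rho\varepsilon)^2\rceil$, $n=\lceil2m/\rho\rceil$ and $\Gamma=2\varepsilon m^2$, so that we can take $M=CL^2/\rho^4$. Take unused sets $U,V$ of size $n$, and present the $n^2$ pairs to Exp4.P in uniformly random order. Querying a pair $f$ earns $X_f$, and skipping it earns $\sigma$. Each $m\times m$ rectangle is an expert that queries exactly its own pairs.

Apply the guarantee to each prefix, with later rewards set to zero and $\delta=1/(100n^2)$. Here $\log(E/\delta)\le4mL$. With probability at least $0.99$, the balance at level $\sigma$ never trails that of any rectangle by more than $17n\sqrt{mL}\le\varepsilon m^2$.

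Suppose that $\tau<\bar\tau_\rho$, and take a block $S\times S'$ with average above $\tau$. With probability at least $0.99$, there are $m$ nodes of $U$ in $S$ and $m$ nodes of $V$ in $S'$. Let $R^*$ be formed by the first such nodes. Its density has mean above $\tau$ and variance at most $1/(2m)$, so it is at least $\tau-\varepsilon$ with probability at least $0.99$.

By Lemma 4.6, with probability at least $0.99$ the balance of $R^*$ never falls below $-L/\varepsilon\ge-\varepsilon m^2$. It ends at $210\varepsilon m^2$ or more. So the procedure reaches $\bar\tau_\rho$, and Lemma 4.2 applies. ∎

## 5 General models: lower bound

**Theorem 5.1.** *Let $\nu(S)=\rho\le1/2$ and $0<\varepsilon\le\min\{1/4,\rho^{-1/2}T^{-1/4}\}$. Suppose that $W=1/2$ outside $S\times S$, that $W\ge1/2$ everywhere, and that $W^*=1/2+\varepsilon$. Then every algorithm, even one that knows $W$, has $\mathrm{regret}(T)\ge\varepsilon T/154$.*

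For $W=\frac12+\varepsilon\mathbf 1_{S\times S}$ we have $\tau_\rho=W^*$. Taking $\varepsilon$ as large as allowed gives the lower bound stated in Section 3.1.

### 5.1 Proof strategy

The proof rests on two observations.

- At least half of the queries involve a node that is used only $O(\sqrt T)$ times.
- Finding one node of $S$ takes about $1/(\rho\varepsilon^2)$ queries, even when all other positions are known.

When $1/(\rho\varepsilon^2)\ge\sqrt T$, the search therefore occupies a constant fraction of the horizon.

### 5.2 Proof of Theorem 5.1

Call a query *good* if both positions lie in $S$. Let $\mathsf{bad}$ be the number of other queries, each of which has gap $\varepsilon$. Let $n_i$ count the queries involving node $i$, and put $b=\lceil2\sqrt T\rceil\le3\sqrt T$.

At most $\sqrt T$ nodes have $n_i>b$, and they form at most $T/2$ pairs. Hence

$$T-\mathsf{bad}\le\frac T2+\sum_i\mathbf 1[x_i\in S]\,(n_i\wedge b).\tag{3}$$

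Fix $i$ and condition on all other positions. Stop the history at the $b$-th query of $i$, or at time $T$ if that comes first. Let $\mathbb P_0$ be its law when $x_i\notin S$, and $\mathbb P_x$ its law when $x_i=x\in S$.

Each query of $i$ contributes at most $3\varepsilon^2$ to the relative entropy, so $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le3\varepsilon^2\,\mathbb E_0[n_i\wedge b]$. By Lemma A.2,

$$\mathbb E_x[n_i\wedge b]\le(2+6b\varepsilon^2)\,\mathbb E_0[n_i\wedge b].$$

The assumptions give $\frac{\rho}{1-\rho}(2+6b\varepsilon^2)\le38$. Averaging over the positions and summing over $i$,

$$\mathbb E\sum_i\mathbf 1[x_i\in S](n_i\wedge b)\le38\,\mathbb E\sum_i\mathbf 1[x_i\notin S]\,n_i\le76\,\mathbb E[\mathsf{bad}].$$

Together with (3), this gives $\mathbb E[\mathsf{bad}]\ge T/154$. ∎

### 5.3 Proof of Corollary 3.1

For block models, apply Theorems 4.1 and 5.1 with $\rho=1/K$.

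For a Hölder model, let $z^*$ maximize $W$. Then $W(z)\ge W^*-C|z-z^*|^\alpha$. When $\alpha>1$, this uses the fact that the gradient vanishes at $z^*$. Thus $\tau_\rho\ge W^*-C\rho^{\alpha/d}$, and Theorem 4.1 with $\rho=T^{-d/(4\alpha+2d)}$ gives the upper bound.

For the lower bound, let $\varphi\ge0$ be smooth, supported in $(0,1)^d$, and have maximum 1. Put

$$r=\tfrac12T^{-1/(4\alpha+2d)},\qquad W(x,y)=\tfrac12+c\,r^\alpha\varphi(x/r)\varphi(y/r).$$

For small $c$ this is an $\alpha$-Hölder model. Theorem 5.1 applies with $\rho=r^d$ and $\varepsilon=cr^\alpha$. ∎

## 6 Nested-anchor algorithm and analysis

### 6.1 Algorithm

A single query says little about the distance between two nodes, and it cannot be repeated. We therefore measure distances to tight groups of nodes. For $j\ge0$ let

$$\omega_j=3^{-j},\qquad m_j=\lceil4L\,\omega_j^{-2\beta}\rceil+1 .$$

To build an *anchor* of level $j$ from a pool of nodes, query all pairs in the pool. Let $A$ be a subset of size $m_j$ with the highest edge density, and call this density $\widehat W$. To *measure* another node $y$, query it against all of $A$ and compute

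$$\hat d(y)=\big(\widehat W-X(A,y)\big)_+^{1/\beta}.$$

Let $\Lambda$ be the constant of Lemma 6.2 below, and let $q=\lceil9\Lambda^2\rceil^d$. Let $J$ be the least integer with $\omega_J^\beta\le T^{-1/(D+3)}$. For a sufficiently large constant $C_1$, set

$$j_0=\lceil J/D\rceil,\quad\omega=\omega_J,\quad r=\omega_{j_0},\quad\varepsilon=\omega^\beta,\quad n=\lceil C_1m_J\,\omega^{-d}\rceil .$$

**Algorithm 3: NestedAnchors.** Repeat the following *batch* until $T$ queries have been made.

1. Take $n$ unused nodes and declare them *live*. Create a formal anchor of level 0, whose *core* and *neighborhood* both consist of all these nodes.
2. For $j=1,\dots,J$, repeat the following while some anchor of level $j-1$, the *parent*, has $qm_j$ live nodes in its core that lie in no core of level $j$. If $j\le j_0$, do it only once.
   - Build an anchor of level $j$ from a pool of $qm_j$ such nodes. The whole pool ceases to be live.
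   - Measure every live node in the neighborhood of the parent.
   - The new core consists of the measured nodes with $\hat d\le2\Lambda\omega_j$. The new neighborhood consists of those with $\hat d\le6\Lambda^3\omega_j$.
3. Assign each live node that lies in a core of level $J$ to one such core. Query all pairs assigned to the same core.

Before Step 3, no two live nodes have been queried together. Hence no pair is ever repeated. Up to level $j_0$ the algorithm follows a single branch, which selects a region of radius about $r$. After that it resolves the whole region.

**Theorem 6.1.** *In every homophilous model, NestedAnchors satisfies*

$$\mathrm{regret}(T)\le C\,T^{1-1/(D+3)}L^3 .$$

### 6.2 Proof of Theorem 6.1

**Lemma 6.2.** *There is a constant $\Lambda\ge1$ with the following property. Condition on the positions and the past. Suppose that a pool of at most $T$ nodes has $m_j$ members in a ball of radius $\omega_j$, and that at most $T$ nodes are measured. Except with probability $4T^{-6}$, some pool node has a position $z$, called the center, such that every measured node $y$ satisfies*

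$$\hat d(y)\le\Lambda(|x_y-z|+\omega_j),\qquad|x_y-z|\le\Lambda(\hat d(y)+\omega_j).$$

*Proof.* Write $m=m_j$ and $\eta=\omega_j^\beta$. By Hoeffding's inequality, every $m$-subset of the pool has edge density within $\eta$ of its mean, except with probability $2T^me^{-m(m-1)\eta^2}\le2T^{-6}$. Likewise, every $X(A,y)$ is within $\eta$ of its mean, except with probability $2T^{-7}$ in total.

Compare $A$ with the $m$ nodes in the given ball. This shows that $|\widehat W-W^*|\le C\eta$, and that the average gap within $A$ is at most $C\eta$. By Definition 2.2, some node of $A$ has a position $z$ with

$$\frac1m\sum_{a\in A}|x_a-z|^\beta\le C\eta .$$

Let $\bar g(y)=\frac1m\sum_{a\in A}g(x_a,x_y)$. The triangle inequality and $(u+v)^\beta\le2^\beta(u^\beta+v^\beta)$ give

$$\bar g(y)\le C(|x_y-z|^\beta+\eta),\qquad|x_y-z|^\beta\le C(\bar g(y)+\eta).$$

Finally, $|\hat d(y)^\beta-\bar g(y)|\le C\eta$. Take $\beta$-th roots. ∎

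We now analyze one batch. Note that $n\le CL\varepsilon^{-2-D}\le T$.

**A good event.** By Lemma A.1, except with probability $T^{-3}$, every cube of the grid of side $\omega$ contains between $n\omega^d/2$ and $3n\omega^d$ nodes. Then, for $j\le J$, every ball of radius $\omega_j$ contains at least $n\omega_j^d/2$ nodes, and every ball of radius $O(\omega_j)$ contains $O(n\omega_j^d)$ nodes.

When the conclusion of Lemma 6.2 holds for an anchor of level $j$:

(a) its core lies within $3\Lambda^2\omega_j$ of its center, and its neighborhood lies within $7\Lambda^4\omega_j$.

Property (a) also holds at level 0, with an arbitrary center. It implies that the core is covered by $q$ balls of radius $\omega_{j+1}$. By pigeonhole, every pool taken from that core satisfies the hypothesis of Lemma 6.2. There are at most $T$ anchors. By induction, except with probability $T^{-2}$, the grid bounds hold and the lemma's conclusion holds for every anchor. Assume this from now on.

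**Geometry of the anchors.** Every anchor of level $j$ also satisfies:

(b) all live nodes within $5\Lambda^2\omega_j$ of its center are in its neighborhood, and all live nodes within $\omega_j$ are in its core.

This is clear at level 0. At level $j$, the center lies within $3\Lambda^2\omega_{j-1}$ of the parent's center, by (a). A live node within $5\Lambda^2\omega_j$ of the new center is therefore within $5\Lambda^2\omega_{j-1}$ of the parent's center. By induction it is measured, and Lemma 6.2 gives (b).

A new center is the position of a live node outside all earlier cores of its level. By (b), the centers of level $j$ are more than $\omega_j$ apart. For $j\ge j_0$, they all lie within $\sum_{i\ge j_0}3\Lambda^2\omega_i\le Cr$ of the single center of level $j_0$. The number $N_j$ of anchors of level $j$ therefore satisfies

$$N_j\le1\ \ (j\le j_0),\qquad N_j\le C(r/\omega_j)^d\ \ (j\ge j_0).\tag{4}$$

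**The number of pairs in Step 3.** Call a node *lost* in either of two cases: it is used in a pool, or it lies in a core of level $j-1\ge j_0$ but in no core of level $j$. At level $j$, at most $qm_j(N_j+N_{j-1})$ nodes are lost. The $m_j$ grow geometrically, so (4) bounds the total by

$$Cm_J(r/\omega)^d\le nr^d/4,$$

provided $C_1$ is large enough.

By (b), for $j\le j_0$ the core of level $j$ has at least $nr^d/4\ge qm_J$ live nodes. So the single branch does reach level $j_0$. Moreover, at least $nr^d/2$ nodes lie within $r$ of its center, and those that are not lost end up live and in a core of level $J$.

Step 3 thus divides at least $nr^d/4$ nodes into at most $C(r/\omega)^d$ groups. For large $C_1$ the average group has at least $m_J\ge2$ nodes. By convexity, the number $P$ of pairs in Step 3 satisfies

$$P\ge c\,nr^dm_J\ge c\,nr^dL/\varepsilon^2.\tag{5}$$

By (a), each of these pairs has gap at most $C\varepsilon$.

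**The cost of Step 2.** Consider an anchor of level $j$. All its queries lie inside the parent's neighborhood, which has $O(n\omega_j^d)$ nodes and diameter $O(\omega_j)$. Each query has an endpoint in the pool. So the gaps sum to at most

$$C\,n\omega_j^d\cdot m_j\cdot\omega_j^\beta\le C\,nL\,\omega_j^{d-\beta}.$$

Every level costs at most $CnLr^d/\varepsilon$, as we check in three cases.

- For $j>j_0$, use (4) and $\omega_j^\beta\ge\varepsilon$.
- For $j\le j_0$ and $d\ge\beta$, use $\omega_j^{d-\beta}\le1$ and $r^d\ge c\varepsilon$.
- For $d<\beta$, we have $r=\omega$ and $\omega_j^{d-\beta}\le\omega^{d-\beta}=r^d/\varepsilon$.

There are $J\le CL$ levels. The total cost $E$ of Step 2 is therefore at most $CnL^2r^d/\varepsilon$. Using (5) for the first bound, and $(r/\omega)^d\le\varepsilon^{1-D}$ for the second,

$$E\le CL\varepsilon P,\qquad E\le CL^3\varepsilon^{-2-D}\le CL^3\varepsilon T .$$

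**Combining the bounds.** There are at most $T$ batches, so failure of the good event contributes $O(1)$. By the first bound on $E$, the completed batches spend at most $CL\varepsilon T$ in Step 2. By the second, the last batch spends at most $CL^3\varepsilon T$. All queries in Step 3 together cost at most $C\varepsilon T$. Since $\varepsilon\le T^{-1/(D+3)}$, the theorem follows. ∎

## 7 Homophilous models: lower bound

The lower bound holds for each sufficiently regular model individually.

**Theorem 7.1.** *Consider a homophilous model with $1/\kappa\le W\le1-1/\kappa$ and*

$$\big|\sqrt{g(x,y)}-\sqrt{g(x',y)}\big|\le\kappa|x-x'|^{\beta/2}\quad\text{for all }x,x',y.\tag{6}$$

*Every algorithm, even one that knows $W$, has $\mathrm{regret}(T)\ge c\,T^{1-1/(D+3)}$.*

For $\beta\le2$, the function $|x-y|^{\beta/2}$ is a metric. Hence $W=\frac34-\frac12|x-y|^\beta$ satisfies the hypotheses with $\kappa=4$.

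### 7.1 Proof strategy

Again there are two observations.

- A node with far fewer than $\varepsilon^{-2}$ partners of gap $\varepsilon$ cannot repay the cost of locating it.
- Nodes with that many partners are scarce. For $d\le\beta$, there are too few queries to create many of them. For $d>\beta$, the algorithm cannot afford to draw enough nodes to crowd any ball.

### 7.2 Proof of Theorem 7.1

By exchangeability, we may assume that the algorithm introduces nodes in the order $1,2,\dots$. Fix a small constant $\delta>0$. The constants $C$ below do not depend on it. Define $\varepsilon$, $\omega$ and $b$ by

$$T\varepsilon^{D+3}=\delta^3,\qquad\omega=\varepsilon^{1/\beta},\qquad b=\lceil\delta/\varepsilon^2\rceil .$$

For large $T$ we have $\omega\le1/6$ and $b\le2\delta/\varepsilon^2$. Write $R=\mathrm{regret}(T)$, and suppose for contradiction that $R\le\delta\varepsilon T$.

A query is *near* if the two positions are within $\omega$, and *far* otherwise. Let $h_i$ count the near queries involving node $i$. A near query is *crowded* if both its endpoints have $h_i>b$. Counting the queries of each kind,

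$$T\le\mathsf{far}+\sum_i(h_i\wedge b)+\mathsf{crowded}.\tag{7}$$

We show that each term has expectation at most $C\delta T$.

**Bounding the first term.** A far query has gap at least $\varepsilon/\kappa$. Hence $\mathbb E[\mathsf{far}]\le\kappa R/\varepsilon\le\kappa\delta T$.

**Bounding the second term.** Fix a vector $v$ with $|v|=3\omega$. Fix $i$, condition on all other positions, and let $\mathbb P_x$ be the law of the history when $x_i=x$. Let $F$ count the queries $\{i,j\}$ with $|x_j-(x+v)|\le\omega$, truncated at $b$.

Under $\mathbb P_{x+v}$ we have $F=h_i\wedge b$. Under $\mathbb P_x$, every query counted by $F$ is far. By (6),

$$\big(g(x,y)-g(x+v,y)\big)^2\le C\varepsilon\big(\varepsilon+g(x,y)\big).$$

Since $W$ is bounded away from 0 and 1, the chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_x\|\mathbb P_{x+v})\le C\varepsilon\,\mathbb E_x\sum_{j:\ \{i,j\}\text{ queried}}\big(\varepsilon+g(x,x_j)\big).$$

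Apply Lemma A.2 to $F$. Average over all positions, noting that $x+v$ is uniform when $x$ is, and sum over $i$. This gives

$$\mathbb E\sum_i(h_i\wedge b)\le4\,\mathbb E[\mathsf{far}]+Cb\varepsilon(\varepsilon T+R)\le C\delta T .$$

**Bounding the third term when $d\le\beta$.** Here $T\varepsilon^4=\delta^3$. At most $2T/b$ nodes have $h_i>b$. No pair is repeated, so

$$\mathsf{crowded}\le2T^2/b^2\le2\delta T .$$

**Bounding the third term when $d>\beta$.** When a node is first used, its position is uniform and independent of its partner's. That query has expected gap at least $c$. The expected number of nodes used is therefore at most $CR$. By Markov's inequality, only the first $\lfloor\varepsilon T\rfloor$ nodes are used, except with probability $C\delta$.

For each of these nodes, the number of others among them within distance $\omega$ is binomial. Its mean is at most

$$\varepsilon T(2\omega)^d=2^d\delta^3/\varepsilon^2\le b/4$$

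when $\delta$ is small. By Lemma A.1, none of these numbers exceeds $b$, except with probability $Te^{-b/2}$. This is at most $\delta$ for large $T$. Outside the two exceptional events no query is crowded, so $\mathbb E[\mathsf{crowded}]\le C\delta T$.

Taking expectations in (7) gives $T\le C\delta T$, which is false for small $\delta$. Hence $R>\delta\varepsilon T\ge cT^{1-1/(D+3)}$. ∎

## 8 Discussion

We have determined the minimax regret of pair matching, up to logarithmic factors, for arbitrary connection functions against the block benchmark $\tau_\rho$, for general block models, for Hölder models with $\alpha\le2$, and for homophilous models with $\beta\le2$. In each case the lower bound holds with $W$ known. So in the worst case, not knowing $W$ costs only logarithmic factors beyond the cost of not seeing the positions.

Several questions remain. Both algorithms search over exponentially many subsets, and we have not determined the best rates attainable in polynomial time. For the average-density benchmark of Section 4.4, the dependence on $\rho$ lies between $\rho^{-1/2}$ and $\rho^{-1}$. We have also not treated smoothness $\alpha>2$, or the limit on queries per node considered in [7].

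## Appendix A Concentration lemmas

**Lemma A.1 (Hoeffding and Chernoff bounds; see [10]).** *Let $Z$ be the sum of $j$ independent variables in $[0,1]$, or of $j$ draws without replacement from a list of numbers in $[0,1]$. Let $\mu=\mathbb EZ$ and $u\ge0$. Then each of $\mathbb P(Z\ge\mu+u)$ and $\mathbb P(Z\le\mu-u)$ is at most $e^{-2u^2/j}$. Moreover,*

$$\mathbb P(Z\ge2\mu+u)\le e^{-u},\qquad\mathbb P(Z\le\mu/2)\le e^{-\mu/8}.$$

**Lemma A.2 (Change of measure).** *Let $\mathbb P,\mathbb P'$ be probability measures, and let $0\le F\le b$. Then*

$$\mathbb E'F\le2\,\mathbb EF+2b\,\mathrm{KL}(\mathbb P\|\mathbb P').$$

*Proof.* Let $p,p'$ be densities with respect to a common measure. Then $p'\le2p+2(\sqrt p-\sqrt{p'})^2$. Multiply by $F$, integrate, and use the standard bound $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(\mathbb P\|\mathbb P')$. ∎
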